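\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathbb{G}}

\begin{document}
\title{A Short Proof of the Grid-Rate Condition for Uniform Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Tsyawo (2026) shows that, in a Donsker setting, an interpolated bootstrap sup-$t$ band for a twice continuously differentiable function has asymptotically exact coverage when the number of nodes per axis satisfies $L_n=\omega(r_n^{1/4})$. This paper gives a simpler proof, which works only at the nodes. Convexity places the coverage event between two boxes, and one elementary estimate for boxes controls the scale estimator, the critical value and the coverage probability. The proof needs no continuous-index band and no limit law for the sup-$t$ statistic.
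\end{abstract}

\section{Introduction}
A uniform confidence band for a function $F$ on a rectangle $\X\subset\R^d$ is usually computed at finitely many nodes and extended by interpolation. \citet[Theorem 3.2]{T26} gives a rule for the number of nodes. If $F$ is twice continuously differentiable and is estimated at rate $r_n^{1/2}$ with a Donsker class of influence functions, then the interpolated band attains its nominal coverage with $L_n=\omega(r_n^{1/4})$ nodes per axis.

The original proof compares the reported band with an infeasible band computed on all of $\X$. It establishes weak convergence of the interpolated process and decomposes the difference of the two coverage indicators. It then compares the two statistics, the two scale functions and the two critical values, using stochastic equicontinuity in both its unconditional and its conditional form. Uniform consistency of the scale estimator and validity of the infeasible band are quoted from \citet[Lemma SA.1]{CFM13}. The argument also relies on continuity of the law of a Gaussian supremum.

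This paper proves the same theorem without that comparison. Three observations account for the saving. First, interpolation preserves inequalities, so coverage is decided at the nodes up to a deterministic error. No random quantity has to be estimated between nodes. Second, a maximum over nodes is $1$-Lipschitz however many nodes there are. Together with a one-dimensional Gaussian calculation, this makes the assumed weak convergence uniform over all boxes on all grids. Third, the bootstrap quartiles, the critical value and coverage at the nodes are all determined by probabilities of boxes, so one lemma treats all three. Two textbook results are quoted, and neither concerns grids or bands: the bounded Lipschitz characterisation of weak convergence, and the bootstrap central limit theorem that the original proof also quotes.

The ingredients have precedents. \citet{HT88} interpolate simultaneous intervals and allow for the error through derivative bounds. \citet{CCK14} use anti-concentration to validate bands without a limit law. The closest work in strategy is that of \citet{BK26} and \citet{B26}, who prove coverage on a grid and extend it by smoothness of the target. In particular, \citet{B26} uses the same convexity step and brackets the bootstrap quantile by Gaussian quantiles, as is done here. That result is a lower bound on coverage for the mean of independent curves on $[0,1]$, with grids of polynomial size. Its proof uses Lindeberg replacement and quotes Gaussian comparison and anti-concentration inequalities. \citet{I25} studies grid-based critical values in a non-Donsker setting.

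The box estimate, Lemma \ref{lem:box}(a), is of the type due to Nazarov \citep[see][Lemma A.1]{CCK17}, and sharper dimension-free bounds are known \citep{CCKK26}. A crude constant suffices here, and it comes from the classical device of conditioning on all but one Gaussian direction \citep[see][]{Y68,DLS98}. The passage from small boundaries to uniform convergence follows \citet{BT67}. What this paper adds is the short route from these ideas to the full theorem.

Section \ref{sec:interp} contains the deterministic part of the argument. Section \ref{sec:inf} states the box lemma, the algorithm and the theorem, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:boot} checks the hypotheses of the bootstrap central limit theorem and treats simulated quantiles.

\paragraph{Notation:} Write $a_n=\omega(b_n)$ when $b_n/a_n\to0$. Functions on $\X$, or on a finite set $A\subset\X$, carry the supremum norm $\|\cdot\|_\infty$, and inequalities between them are pointwise. For $a,b\in\R^A$, the \emph{box} $[a,b]$ is the possibly empty set $\{z\in\R^A:a\le z\le b\}$. The class of $1$-Lipschitz functions with values in $[0,1]$, on the space in question, is $\mathcal H$, and $\mu h:=\int h\,d\mu$. A $u$-quantile of a distribution function $H$ is any $q$ with $H(q-)\le u\le H(q)$. The standard normal distribution function is $\Phi$. The symbols $\widehat\Prob$ and $\widehat\E$ indicate conditioning on the data.

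\section{Interpolation Framework}\label{sec:interp}
\subsection{Multilinear interpolation}
\begin{condition}\label{c:X}
The index set is a compact rectangle $\X\subset\R^d$ with sides parallel to the axes. Its longest side has length $S_\X$.
\end{condition}

Place $L=L_n\ge2$ equally spaced nodes on each side, endpoints included, and let $\X^L$ be the product grid. Given $x\in\X$, let $V$ be a random vertex of a grid cell containing $x$, with independent coordinates and mean $x$. The multilinear interpolant of a function $G$ defined at the nodes is
\[
G_L(x):=\sum_{v\in\X^L}\Prob(V=v)\,G(v).
\]
The map $G\mapsto G_L$ is linear and preserves constants and inequalities, and $G_L=G$ at the nodes.

\subsection{Interpolation error}
Let $\widehat F$ be an estimator of $F$, and let $r_n>0$ be deterministic. Put
\[
Z_n:=r_n^{1/2}(\widehat F-F),\qquad R_n:=r_n^{1/2}(F_L-F).
\]

\begin{condition}\label{c:F}
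The function $F$ is of class $C^2$, and $|\partial^2F/\partial x_k^2|\le M_F<\infty$ on $\X$ for each $k$.
\end{condition}

\begin{lemma}\label{lem:interp}
Let Conditions \ref{c:X} and \ref{c:F} hold.
\begin{itemize}
\item[(a)] $\|R_n\|_\infty\le dM_FS_\X^2\,r_n^{1/2}/\{8(L-1)^2\}$, which tends to zero if $L_n=\omega(r_n^{1/4})$.
\item[(b)] For every $s:\X^L\to[0,\infty)$, random or not,
\begin{align*}
\big\{|Z_n|\le s-\|R_n\|_\infty\text{ on }\X^L\big\}
&\subset\big\{r_n^{1/2}|\widehat F_L-F|\le s_L\text{ on }\X\big\}\\
&\subset\big\{|Z_n|\le s\text{ on }\X^L\big\}.
\end{align*}
\end{itemize}
\end{lemma}

\noindent Part (a) is the bound of \citet{WZ88} used in \citet[Lemma 2.1]{T26}; it is reproved below. Part (b) moves the problem to the nodes.

\section{Inference}\label{sec:inf}
\subsection{Weak convergence over boxes}
The data $\mathcal W_1,\dots,\mathcal W_n$ are independent with law $P$, and $\G_nf:=n^{-1/2}\sum_i\{f(\mathcal W_i)-Pf\}$.

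\begin{condition}[Donsker representation]\label{c:D}
Uniformly in $x\in\X$, $Z_n(x)=\G_n\psi_x+o_p(1)$. Here $\{\psi_x:x\in\X\}$ is a $P$-Donsker class of mean-zero functions, and $x\mapsto\psi_x$ is continuous into $L_2(P)$.
\end{condition}

Thus $Z_n\rightsquigarrow Z$ in $\ell^\infty(\X)$, where $Z$ is a tight centred Gaussian process with covariance $P\psi_x\psi_y$. Its standard deviation $\sigma(x)=\|\psi_x\|_{P,2}$ is continuous, hence bounded.

For a finite non-empty $A\subset\X$, let $\gamma$ be the law of $Z$ restricted to $A$. The distance from a probability measure $\mu$ on $\R^A$ to $\gamma$ is measured in two ways:
\[
\beta(\mu):=\sup_{h\in\mathcal H}|\mu h-\gamma h|,
\qquad
\Delta(\mu):=\sup_{a,b\in\R^A}\big|\mu[a,b]-\gamma[a,b]\big|.
\]
The first controls the second, with a constant that does not depend on $A$.

\begin{lemma}\label{lem:box}
Let Conditions \ref{c:X} and \ref{c:D} hold, with $\inf_\X\sigma>0$. There is $K<\infty$ such that, for every finite non-empty $A\subset\X$,
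\begin{itemize}
\item[(a)] $\gamma[a-\eta,b+\eta]\le\gamma[a,b]+K\eta$ for all $a,b\in\R^A$ and $\eta>0$;
\item[(b)] $\Delta(\mu)\le(K+1)\beta(\mu)^{1/2}$ for every probability measure $\mu$ on $\R^A$.
\end{itemize}
\end{lemma}

Now take $A=\X^{L_n}$, and let $\mu_n$ be the law of $Z_n$ restricted to $A$. Weak convergence to a tight limit is equivalent to
\begin{equation}\label{e:BL}
\sup_{h\in\mathcal H}|\E^*h(Z_n)-\E h(Z)|\to0,
\end{equation}
where $\E^*$ is outer expectation \citep[Section 1.12]{VW96}. Restriction to $A$ is $1$-Lipschitz, so \eqref{e:BL} gives
\begin{equation}\label{e:sample}
\beta(\mu_n)\to0.
\end{equation}

\subsection{Computation algorithm}
Let $Z_n^*$ be the bootstrap process. Let $\widehat\mu_n$ be either its conditional law on $\R^A$ given the data, or the empirical law of $B_n\to\infty$ independent draws from that conditional law. In this notation the procedure of \citet[Algorithm 1]{T26} is as follows.

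\begin{algorithm}[Interpolated sup-$t$ band]\label{alg}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item At each node $x\in A$, let $\widehat Q_x(u)$ be a $u$-quantile of $z(x)$ under $\widehat\mu_n$, and set
\[
\widehat\sigma(x):=\frac{\widehat Q_x(3/4)-\widehat Q_x(1/4)}{\Phi^{-1}(3/4)-\Phi^{-1}(1/4)}.
\]
\item Let $\widehat t_n$ be a $(1-\alpha)$-quantile of $\max_A|z|/\widehat\sigma$ under $\widehat\mu_n$.
\item For $x\in\X$, report the closed interval $\mathcal C^L_{n,1-\alpha}(x)$ with endpoints $\widehat F_L(x)\pm r_n^{-1/2}\,\widehat t_n\,\widehat\sigma_L(x)$.
\end{enumerate}
\end{algorithm}

\noindent The band may be defined arbitrarily if $\widehat\sigma$ vanishes at a node. The proof shows that the probability of this tends to zero.

\subsection{Validity of confidence bands}
\begin{condition}[Bootstrap and non-degeneracy]\label{c:B}
The weights $\xi_i=\xi_{i,n}$, $i\le n$, are exchangeable (for example, i.i.d.\ multipliers) and independent of the data. For some $\delta>0$,
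\[
\bar\xi:=\frac1n\sum_i\xi_i\to_p0,\qquad
\frac1n\sum_i\xi_i^2\to_p1,\qquad
\frac1n\sum_i|\xi_i|^{2+\delta}=O_p(1).
\]
Uniformly in $x\in\X$, $Z_n^*(x)=n^{-1/2}\sum_i\xi_i\psi_x(\mathcal W_i)+o_{\widehat\Prob}(1)$ in probability. Finally, $\inf_\X\sigma>0$.
\end{condition}

As in the original proof, the assumptions on the weights serve only to invoke the bootstrap central limit theorem. It gives the counterpart of \eqref{e:sample},
\begin{equation}\label{e:boot}
\beta(\widehat\mu_n)\to_p0;
\end{equation}
Appendix \ref{app:boot} has the precise statement and the verification.

\begin{theorem}[{\citealp[Theorem 3.2]{T26}}]\label{thm}
Let Conditions \ref{c:X}, \ref{c:F}, \ref{c:D} and \ref{c:B} hold, and let $L_n=\omega(r_n^{1/4})$. Then the band of Algorithm \ref{alg} satisfies
\[
\Prob\big[F(x)\in\mathcal C^L_{n,1-\alpha}(x)\text{ for all }x\in\X\big]\to1-\alpha.
\]
\end{theorem}

\begin{remark}
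Two conventions of \citet{T26} are made explicit here. The first is that the bootstrap is exchangeable or of multiplier type, which is stated there in the text around Condition 3.2. The moment restrictions alone would not suffice. To see this, take standard normal data, $F\equiv0$, $\widehat F$ the sample mean, $\psi_x(w)=w$, and $\xi_i=\pm(-1)^i$ with one fair sign common to all $i$. The band then has half-width $|n^{-1}\sum_i(-1)^i\mathcal W_i|$, and its coverage tends to $1/2$ for every $\alpha$. The second convention is that simulated quantiles are treated as conditional quantiles. Theorem \ref{thm} covers exact conditional quantiles and also any $B_n\to\infty$, however slowly $B_n$ grows relative to $L_n$.
\end{remark}

\begin{remark}
Smoothness and the rate condition are used only to obtain $\|R_n\|_\infty\to0$. The proof therefore also covers the H\"older rates of \citet[Remark 2.1]{T26}. It does not require the mesh to shrink, so a fixed grid is valid when $F_L=F$. Likewise, the sampling and resampling schemes enter only through \eqref{e:sample} and \eqref{e:boot}. Dependent data and other bootstraps are covered whenever those limits hold for a tight, centred, mean-square continuous Gaussian process with $\inf_\X\sigma>0$.
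\end{remark}

\begin{remark}
Weak convergence of the interpolated process \citep[Theorem 3.1]{T26} is not needed, but it follows quickly from \eqref{e:BL}. For $h\in\mathcal H$, the map $z\mapsto h(z_L)$ is again in $\mathcal H$. Hence
\[
\big|\E h\big(r_n^{1/2}(\widehat F_L-F)\big)-\E h(Z)\big|
\le\|R_n\|_\infty+o(1)+\E\min\{1,\|Z_L-Z\|_\infty\}
\]
uniformly in $h$. A tight, mean-square continuous Gaussian process has continuous paths \citep[Example 1.5.10]{VW96}, so the last term vanishes as $L_n\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The grid-rate condition has a single role, which is to remove the interpolation error of the target. The bootstrap is calibrated at the same nodes that decide coverage, and it is accurate over boxes on every grid. There is therefore no need to show that a grid maximum approaches a continuous supremum.

\begin{thebibliography}{99}
\bibitem[Bastian(2026)]{B26}
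Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.

\bibitem[Bastian and Kutta(2026)]{BK26}
Bastian, P. and T. Kutta (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

\bibitem[Billingsley and Tops{\o}e(1967)]{BT67}
Billingsley, P. and F. Tops{\o}e (1967). Uniformity in weak convergence. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 7, 1--16.

\bibitem[B\"ucher and Kojadinovic(2019)]{BK19}
B\"ucher, A. and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165.

\bibitem[Chernozhukov et~al.(2014)]{CCK14}
Chernozhukov, V., D. Chetverikov and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Annals of Statistics} 42, 1787--1818.

\bibitem[Chernozhukov et~al.(2017)]{CCK17}
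Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45, 2309--2352.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Chernozhukov et~al.(2013)]{CFM13}
Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268, and supplement.

\bibitem[Davydov et~al.(1998)]{DLS98}
Davydov, Yu. A., M. A. Lifshits and N. V. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

\bibitem[Hall and Titterington(1988)]{HT88}
Hall, P. and D. M. Titterington (1988). On confidence bands in nonparametric density estimation and regression. \emph{Journal of Multivariate Analysis} 27, 228--254.

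\bibitem[Imai(2025)]{I25}
Imai, S. (2025). Accuracy of uniform inference on fine grid points. arXiv:2512.18627.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW93}
Pr{\ae}stgaard, J. and J. A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Annals of Probability} 21, 2053--2086.

\bibitem[Tsyawo(2026)]{T26}
Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Weiser and Zarantonello(1988)]{WZ88}
Weiser, A. and S. E. Zarantonello (1988). A note on piecewise linear and multilinear table interpolation in many dimensions. \emph{Mathematics of Computation} 50, 189--196.

\bibitem[Ylvisaker(1968)]{Y68}
Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \emph{Annals of Mathematical Statistics} 39, 261--262.
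\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs of Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:interp}}
\textbf{Part (a):} In $F(x)$, replace $x_1,\dots,x_d$ by $V_1,\dots,V_d$ one at a time. Each $V_k$ has mean $x_k$ and is independent of the other coordinates. By Taylor's formula, the $k$th replacement changes the expectation by at most $M_F\operatorname{Var}(V_k)/2$. Since $V_k$ lies in an interval of length at most $S_\X/(L-1)$, its variance is at most $S_\X^2/\{4(L-1)^2\}$. Sum over $k$ and multiply by $r_n^{1/2}$.

\medskip\noindent
\textbf{Part (b):} By linearity, $r_n^{1/2}(\widehat F_L-F)=(Z_n)_L+R_n$. Interpolating the inequalities $\pm Z_n\le s-\|R_n\|_\infty$ gives the first inclusion. Evaluating at the nodes, where $R_n=0$, gives the second. \qed

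\subsection{Proof of Lemma \ref{lem:box}}
Let $m(z):=\max_A\max\{z-b,\,a-z\}$. This function is $1$-Lipschitz, and $\{m\le t\}=[a-t,b+t]$ for every real $t$.

\medskip\noindent
\textbf{Part (a):} Put $c:=\frac12\inf_\X\sigma$. By compactness, $\X$ is covered by finitely many sets
\[
U_j:=\{x\in\X:\|\psi_x-\psi_{x_j}\|_{P,2}<c\},\qquad j=1,\dots,N,
\]
chosen without reference to $A$. Fix $j$ with $A\cap U_j\neq\emptyset$. Let $\zeta:=Z(x_j)/\sigma(x_j)$ and $\rho(x):=\E[Z(x)\zeta]$. Then $\zeta$ is standard normal and independent of $Y:=Z-\rho\zeta$. By the Cauchy--Schwarz inequality, $\rho\ge\sigma(x_j)-c\ge c$ on $U_j$.

For fixed $Y$, it follows that $\max_{A\cap U_j}(Z-b)$ increases in $\zeta$ at rate at least $c$, and $\max_{A\cap U_j}(a-Z)$ decreases at rate at least $c$. Each lies in $(0,\eta]$ only for $\zeta$ in an interval of length at most $\eta/c$, which has probability at most $\eta/c$. As $j$ varies there are at most $2N$ such maxima, and $m(Z)$ equals one of them. Hence $\Prob\{0<m(Z)\le\eta\}\le K\eta$ with $K:=2N/c$.

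\medskip\noindent
\textbf{Part (b):} If $\beta(\mu)=0$, then $\mu=\gamma$. Otherwise put $\eta:=\beta(\mu)^{1/2}\le1$. For real $t$, the function $\min\{\eta,(t+\eta-m)^+\}$ belongs to $\mathcal H$ and lies between $\eta\mathbf 1\{m\le t\}$ and $\eta\mathbf 1\{m\le t+\eta\}$. Its integrals under $\mu$ and $\gamma$ differ by at most $\eta^2$. Taking $t=-\eta$ and $t=0$ gives
\[
\gamma\{m\le-\eta\}-\eta\ \le\ \mu[a,b]\ \le\ \gamma\{m\le\eta\}+\eta.
\]
By part (a), both ends are within $(K+1)\eta$ of $\gamma[a,b]$. \qed

\subsection{Proof of Theorem \ref{thm}}
By \eqref{e:sample}, \eqref{e:boot} and Lemma \ref{lem:box}(b), $\Delta(\mu_n)\to0$ and $\Delta(\widehat\mu_n)\to_p0$.

\medskip\noindent
\textbf{Part (a): the scale.} For $x\in A$, the set $\{z:z(x)\le t\}$ is an increasing union of boxes. Its $\widehat\mu_n$-probability is therefore within $\Delta(\widehat\mu_n)$ of $\Phi(t/\sigma(x))$. Since $\Phi$ is continuous,
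\[
\max_{x\in A}\big|\Phi\big(\widehat Q_x(u)/\sigma(x)\big)-u\big|\le\Delta(\widehat\mu_n),\qquad u\in\{1/4,3/4\}.
\]
Continuity of $\Phi^{-1}$ at these two points and boundedness of $\sigma$ give $\max_A|\widehat\sigma-\sigma|\to_p0$.

\medskip\noindent
\textbf{Part (b): a deterministic critical value.} Fix $p\in(0,1)$. The variable $\max_A|Z|/\sigma$ has no atoms because $A$ is finite, so there is $q_n>0$ with $\gamma[-q_n\sigma,q_n\sigma]=p$. The sequence $q_n$ is bounded, because $\Prob\{\|Z/\sigma\|_\infty\le q_n\}\le p<1$. By part (a) and Lemma \ref{lem:interp}(a), there are constants $\eta_n\downarrow0$ such that, with probability tending to one,
\[
\min_A\widehat\sigma>0
\qquad\text{and}\qquad
q_n\max_A|\widehat\sigma-\sigma|+\|R_n\|_\infty\le\eta_n.
\]
On this event, the following inclusions hold in $\R^A$:
\[
\{|z|\le q_n\sigma-\eta_n\}
\subset\{|z|\le q_n\widehat\sigma-\|R_n\|_\infty\}
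\subset\{|z|\le q_n\widehat\sigma\}
\subset\{|z|\le q_n\sigma+\eta_n\}.
\]
The two outer sets are deterministic boxes. By Lemma \ref{lem:box}(a), their $\gamma$-probabilities are within $K\eta_n$ of $p$. Their probabilities under $\mu_n$ and $\widehat\mu_n$ are therefore $p+o(1)$ and $p+o_p(1)$ respectively. Let
\[
\mathcal E_n(t):=\big\{r_n^{1/2}|\widehat F_L-F|\le t\,\widehat\sigma_L\text{ on }\X\big\}
\]
be the event that the band with critical value $t$ covers $F$. The inclusions, together with Lemma \ref{lem:interp}(b) for $s=q_n\widehat\sigma$, yield
\begin{equation}\label{e:two}
\Prob[\mathcal E_n(q_n)]\to p
\qquad\text{and}\qquad
\widehat\mu_n\Big\{\max_A|z|/\widehat\sigma\le q_n\Big\}=p+o_p(1).
\end{equation}

\medskip\noindent
\textbf{Part (c): the bootstrap critical value.} The event $\mathcal E_n(t)$ increases with $t$. If $p<1-\alpha$, the second statement in \eqref{e:two} shows that $\widehat t_n>q_n$ with probability tending to one. The first then gives $\liminf_n\Prob[\mathcal E_n(\widehat t_n)]\ge p$. If $p>1-\alpha$, then likewise $\widehat t_n\le q_n$ with probability tending to one, and $\limsup_n\Prob[\mathcal E_n(\widehat t_n)]\le p$. Let $p$ tend to $1-\alpha$ from each side. \qed

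\section{Additional Bootstrap Details}\label{app:boot}
This appendix verifies \eqref{e:boot}. The original proof obtains the first step below by citation and does not treat the second.

\subsection{The conditional law}
The bootstrap central limit theorem of \citet{PW93} is used in the form of \citet[Theorem 3.6.13]{VW96}. It is stated here for a countable class, for which its measurability hypothesis is automatic.

\begin{quote}
Let $\mathcal F$ be a countable $P$-Donsker class with limit process $\G$. For each $n$, let $w_1,\dots,w_n$ be non-negative, exchangeable and independent of the data. Suppose that $u_i:=w_i-\bar w$ satisfy
\[
\sup_n\int_0^\infty\Prob(|u_1|>t)^{1/2}dt<\infty,\quad
\frac{\E\max_i|u_i|}{\sqrt n}\to0,\quad
\frac1n\sum_iu_i^2\to_p1.
\]
Then the process $\widehat\G_nf:=n^{-1/2}\sum_iu_if(\mathcal W_i)$ in $\ell^\infty(\mathcal F)$ satisfies $\sup_{h\in\mathcal H}|\widehat\E h(\widehat\G_n)-\E h(\G)|\to0$ in outer probability.
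\end{quote}

Take $\mathcal F=\{\psi_x:x\in\bigcup_n\X^{L_n}\}$ and $w_i=\xi_i-\min_j\xi_j$, so that $u_i=\xi_i-\bar\xi$. Given $\epsilon\in(0,1)$, choose $M$ such that the event $\{n^{-1}\sum_i|\xi_i|^{2+\delta}\le M\}$ has probability at least $1-\epsilon$ for all $n$. Conditioned on this symmetric event, the weights remain exchangeable and $\E|u_1|^{2+\delta}\le2^{2+\delta}M$. The first hypothesis then follows from Markov's inequality, the second from $\E\max_i|u_i|\le2(nM)^{1/(2+\delta)}$, and the third from Condition \ref{c:B}. The conditioning changes $\widehat\E h(\widehat\G_n)$ by at most $\epsilon$. As $\epsilon$ is arbitrary, the conclusion holds for the original weights.

Finally, uniformly in $x$ and in probability,
\[
Z_n^*(x)-\widehat\G_n\psi_x=\bar\xi\,\G_n\psi_x+o_{\widehat\Prob}(1)=o_{\widehat\Prob}(1).
\]
Restricting to $A=\X^{L_n}$ shows that the conditional law $\mu_n^*$ of $Z_n^*$ on $\R^A$ satisfies $\beta(\mu_n^*)\to_p0$.

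\subsection{Finitely many draws}
Let $\widehat\mu_n$ be the empirical law of $B_n\to\infty$ draws from $\mu_n^*$. For a fixed separable space, the result needed is in \citet[Lemma 2.3]{BK19}. Here $A$ varies with $n$, so a direct argument is given.

Fix $\epsilon>0$. Since $Z$ is tight, there are $z_1,\dots,z_J\in\ell^\infty(\X)$ with $\E\min\{1,\min_j\|Z-z_j\|_\infty\}\le\epsilon$. Restrict them to $A$, and put $g(z):=\min\{1,\min_j\|z-z_j\|_\infty\}$ on $\R^A$. Then $g\in\mathcal H$ and $\gamma g\le\epsilon$. Partition $\R^A$ into sets $D_1,\dots,D_J$ according to the nearest $z_j$, breaking ties by index. Every $h\in\mathcal H$ satisfies $|h-h(z_j)|\le g$ on $D_j$, so
\[
\sup_{h\in\mathcal H}|\widehat\mu_nh-\mu_n^*h|
\le\widehat\mu_ng+\mu_n^*g+\sum_{j=1}^J|\widehat\mu_n(D_j)-\mu_n^*(D_j)|.
\]
Given the data, the right side has expectation at most $2\epsilon+2\beta(\mu_n^*)+JB_n^{-1/2}$, and $J$ does not depend on $n$. As $\epsilon$ is arbitrary, Markov's inequality shows that the left side is $o_p(1)$. The triangle inequality gives \eqref{e:boot}. \qed

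\end{document}
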